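# Limits of Stability Margin Regulation in Multi-Input Symbiotic Control: A Gram–Schmidt Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low-pass filter recently added to symbiotic control trades rejection of matched disturbances against gain and delay margins, and it treats all input channels alike. We determine the best trade-off over all finite-dimensional linear time-invariant controllers that measure the state. The results hold as the required delay margin $\tau$ tends to zero, up to factors depending only on the number of inputs and the gain tolerance. The least nominal quadratic cost under step disturbances has order $\tau^3\Phi^2$, where $\Phi$ is computed from the Gram–Schmidt lengths of the optimally ordered columns of the input matrix $B$. If the channels share one delay, $\Phi$ is the geometric mean of these lengths for exact gains, and their largest running geometric mean for a fixed, sufficiently small gain tolerance. It is their maximum if the delays are separate or the tolerance is at least 85%. For two inputs, the last two laws change over exactly at the tolerance $(\sqrt5-1)/2$. With a fixed nominal control, every tuning of the filtered symbiotic law costs at least order $\tau^3\|B\|_{\rm F}^2$, which can exceed each optimum by an arbitrarily large factor. A filtered cross-feed between the channels attains the optimal orders.

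## I. Introduction

Fast feedback suppresses disturbances, but it tolerates little delay at the actuators. Symbiotic control [2], which augments a nominal control with a fixed-gain signal and an adaptive signal, meets this conflict when its fixed gain is large. Yildirim, Yucelen, and Hrynuk [1] ease the conflict with a low-pass filter. They prove stability for any number of inputs, compare margins with a quadratic cost on a single-input example, and leave the optimization of the parameters open. This paper asks how much better any linear controller can do when there are several inputs.

The delay margin achievable for stabilization alone is studied in [3]–[5]. Filters that balance delay margin against performance are optimized numerically in [6], and [7] improves delay margins by input filtering, including on a multivariable example. We know of no matching upper and lower bounds on performance under multichannel delay margins.

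The following table summarizes the bounds proved here. Each channel gain may vary independently by $\pm\eta$, with $\eta<1$. The numbers $g_1,\dots,g_m$ are the Gram–Schmidt lengths of the columns of $B$, and "min" ranges over the column orderings.

| Delays and gain tolerance | Order of the least cost$/\tau^3$ as $\tau\to0$ |
|---|---|
| Shared, $\eta=0$ | $(g_1\cdots g_m)^{2/m}$ |
| Shared, fixed small $\eta>0$ | $\min\max_l\,(g_1\cdots g_l)^{2/l}$ |
| Shared with $\eta\ge0.85$, or separate | $\min\max_l\,g_l^2$ |

Theorem 1 proves these laws. Theorem 2 shows that no tuning of the architecture in [1] achieves them uniformly over plants. Theorem 3 gives the dependence on $\eta$, and its sharp threshold, for two inputs.

Several ideas are borrowed. The scalar form of our high-frequency constraint is noted in [5, Section II-B]. Multivariable loops are known to have extra freedom against a common gain perturbation [8]. Triangularization with diagonal scaling is used for networked stabilization in [9]. Ordered orthogonalization and the geometric mean decomposition come from multi-antenna communication [10], [11].

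## II. Mathematical Preliminaries

The spectral radius, the induced 2-norm, and the Frobenius norm are written $\rho(\cdot)$, $\|\cdot\|$, and $\|\cdot\|_{\rm F}$. Singular values $\sigma_i(\cdot)$ are in nonincreasing order. For an index set $\mathcal I$, $X_{\mathcal I}$ is the corresponding principal submatrix. A matrix is *unipotent* if all its eigenvalues equal 1.

As in [1], the plant is
$$\dot x=Ax+B(u+d),\tag{1}$$
where $(A,B)$ is stabilizable and $B=[b_1,\dots,b_m]\in\mathbb R^{n\times m}$ has rank $m$. We take $m\ge2$. The nominal control is $u_{\rm n}=-K_1x+K_2r$, with $A_{\rm n}\triangleq A-BK_1$ Hurwitz. We set the reference $r$ and all initial conditions to zero, so the error from the reference model is $e=x$.

A *controller* is any finite-dimensional real linear time-invariant system $u=-C(s)x$ with $C$ proper. Let
$$G\triangleq(sI-A)^{-1}B,\qquad L\triangleq CG,\qquad S\triangleq(I+L)^{-1}.$$
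The sensitivity of the nominal control is $S_{\rm n}\triangleq I-K_1(sI-A_{\rm n})^{-1}B$.

Uncertain actuators replace $u_i(t)$ by $k_iu_i(t-\theta_i)$, with constants $|k_i-1|\le\eta<1$ and $0\le\theta_i\le\tau$. Put $\Lambda\triangleq{\rm diag}(k_i)$ and $\Delta(s)\triangleq{\rm diag}(k_ie^{-s\theta_i})$. A controller has *separate margins* $(\tau,\eta)$ if all these loops are exponentially stable. It has *shared margins* if this holds whenever $\theta_1=\dots=\theta_m$. The perturbed characteristic function is the nominal one times the determinant below. Hence a nominally stable loop has the margins if and only if, for all admissible $\Delta$,
$$\det\big(S+(I-S)\Delta\big)\ne0\qquad\text{on }{\rm Re}\,s\ge0.\tag{2}$$

We use the cost $\int_0^\infty e^{\rm T}e\,dt$ of [1], with nominal actuators, summed over unit step disturbances in the $m$ channels:
$$J=\frac1\pi\int_0^\infty\|(GS)(j\omega)\|_{\rm F}^2\,\frac{d\omega}{\omega^2}.\tag{3}$$
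Unequal step sizes amount to rescaling the columns of $B$, because diagonal scalings commute with $\Delta$. Let $J_{\rm sh}$ and $J_{\rm sep}$ be the infima of $J$ over controllers with shared and separate margins $(\tau,\eta)$. We write $[J_{\rm sh}]$ and $[J_{\rm sep}]$ for any limit point in $[0,\infty]$ of $J_{\rm sh}/\tau^3$ and $J_{\rm sep}/\tau^3$ as $\tau\to0$.

For an ordering of the columns of $B$, let $g_l$ be the distance from the $l$th column to the span of the earlier ones. Thus $g_1\cdots g_l$ is the volume spanned by the first $l$ columns. Minimizing over orderings, define
$$\Phi_1\triangleq(g_1\cdots g_m)^{1/m},\qquad\Phi_2\triangleq\min\max_l(g_1\cdots g_l)^{1/l},\qquad\Phi_3\triangleq\min\max_lg_l.$$
Then $\Phi_1=\det(B^{\rm T}B)^{1/(2m)}$ and $\Phi_1\le\Phi_2\le\Phi_3\le\|B\|_{\rm F}$.

To state the law of [1], let $w\triangleq(B^{\rm T}B)^{-1}B^{\rm T}(\dot x-A_{\rm n}x)$. The law is $u=u_{\rm n}+u_{\rm f}-\hat d$, where
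$$\begin{aligned}\dot u_{\rm f}&=-\alpha w-\alpha\epsilon_1(u_{\rm f}-u_{\rm fl}),\\ \dot u_{\rm fl}&=-\epsilon_2(u_{\rm fl}-u_{\rm f})-\mu_2u_{\rm fl},\\ \dot{\hat d}&=\beta_3^{-1}(\beta_1B^{\rm T}Pe-\alpha\beta_2u_{\rm f})-\mu_1\hat d.\end{aligned}\tag{4}$$
Here $A_{\rm n}^{\rm T}P+PA_{\rm n}=-R<0$, $\alpha,\beta_3>0$, and the other parameters are nonnegative.

We rely on four published facts.

- **Complex plank theorem [12].** Given vectors $a_i$ in a complex Hilbert space and $t_i\ge0$ with $\sum t_i^2=1$, some unit vector $z$ satisfies $|z^*a_i|\ge t_i\|a_i\|$ for all $i$.
- **Geometric mean decomposition [11].** One can write $B=QUV^{\rm T}$ with real factors, where $Q^{\rm T}Q=I$, $V$ is orthogonal, and $U$ is upper triangular with every diagonal entry equal to $\Phi_1$.
- **Maximum principle [13].** The maximum of $\rho(LZ)$ over complex diagonal $Z$ with $\|Z\|\le1$ is attained at a unitary $Z$.
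- **Bernstein's inequality.** A complex polynomial of degree at most $l$ that is bounded by 1 on $[-1,1]$ is bounded by $(|y|+\sqrt{y^2-1})^l$ at each real $y$ with $|y|>1$.

## III. A Cross-Feed Approach to Symbiotic Control

The proposed architecture has three ingredients: a real *cross-feed matrix* $F$ with $\rho(F)<1$, a number $\epsilon>0$, and a stable real-rational scalar $\varphi$ with $\varphi(\infty)=1$ and a double zero at the origin. Set
$$\Sigma(p)\triangleq\varphi(p)\Big(I+\frac{F}{1+\epsilon p}\Big)^{-1},\qquad u=u_{\rm n}+v,\qquad v=-\big(I-\Sigma(\tau s)\big)(w-v).\tag{5}$$
This is the usual disturbance observer form. Since $I-\Sigma$ is stable and strictly proper, it can be realized without differentiating $x$.

For $\Delta(p)={\rm diag}(k_ie^{-p\theta_i})$ with normalized delays $\theta_i\in[0,1]$, define
$$\Gamma\triangleq\varphi I+(1-\varphi)\Delta,\qquad c_\varphi\triangleq\frac1\pi\int_0^\infty|\varphi(j\nu)|^2\frac{d\nu}{\nu^4}.$$
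All our upper bounds come from the following lemma.

**Lemma 1.** Suppose that $\Gamma$ is invertible and
$$\det(I+zF\Delta\Gamma^{-1})\ne0\tag{6}$$
for ${\rm Re}\,p\ge0$, $|z|\le1$, and all admissible normalized $\Delta$ with a shared delay. Then
$$[J_{\rm sh}]\le c_\varphi\|B(I+F)^{-1}\|_{\rm F}^2.$$
The same statement holds for separate delays and $J_{\rm sep}$.

*Proof.* With nominal actuators $w-v=d$. The nominal loop is therefore a stable cascade, with
$$e=(sI-A_{\rm n})^{-1}B\Sigma(\tau s)d,\qquad S(s)=S_{\rm n}(s)\Sigma(\tau s).$$
For $q=1/(1+\epsilon p)$ we have $|q|\le1$ and
$$\Sigma+(I-\Sigma)\Delta=(I+qF)^{-1}(I+qF\Delta\Gamma^{-1})\Gamma.$$
The determinant of this matrix never vanishes and tends to 1 uniformly as $|p|\to\infty$. By compactness it is bounded away from zero.

On the closed right half-plane, $S_{\rm n}(s)-I=O(1/|s|)$ and $\Sigma(p)=O(|p|)$. Hence $S(p/\tau)-\Sigma(p)=O(\tau)$ uniformly, and (2) holds for all small $\tau$.

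Finally, $s(sI-A_{\rm n})^{-1}$ is bounded on the imaginary axis and tends to $I$. Substituting $\nu=\omega\tau$ in (3), dominated convergence gives
$$\frac J{\tau^3}\to\frac1\pi\int_0^\infty\|B\Sigma(j\nu)\|_{\rm F}^2\frac{d\nu}{\nu^4}.$$
Letting $\epsilon\to0$, again by dominated convergence, gives the claim. ∎

**Remark 1.** Unless stated otherwise, we use $\varphi_0(p)\triangleq p^2/(p^2+p/2+1/4)$, for which $c_\varphi=4$.

With this choice $\Gamma$ is invertible for every $\eta<1$. Indeed, $p^2+ke^{-p\theta}(p/2+1/4)$ is stable for $\theta=0$ and $0<k\le2$. A root $j\nu$ with $\nu\geq0$ would need $0<\nu<1.1$ and $\nu\theta\ge\arctan2\nu$. Since $\arctan2\nu>\nu$ on this interval, no root reaches the imaginary axis for $\theta\le1$.

For a shared delay and any $\varphi$, the factor $e^{-p\theta}$ can be absorbed into $z$. It then suffices to check (6) with $H\triangleq\Lambda\Gamma^{-1}={\rm diag}(h_i)$ in place of $\Delta\Gamma^{-1}$. For $\varphi_0$ and $\eta\le1/2$, $\Gamma^{-1}$ is uniformly bounded. Comparing with $\Lambda=I$ gives an absolute constant $c_0\ge1$ such that
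$$H=hI+E,\qquad|h|\le c_0,\qquad\|E\|\le c_0\eta.\tag{7}$$

**Remark 2.** With $\varphi_0$ and $F=0$, (5) has the same transfer function as (4) with $\alpha=1/(2\tau)$, $\beta_2=\beta_3$, and $\beta_1=\epsilon_1=\mu_1=0$. A nonzero $F$ adds to that law a single signal $u_{\rm c}$, given by $\epsilon\tau\dot u_{\rm c}=-u_{\rm c}+F(u_{\rm f}-\hat d-w)$.

The lower bounds start from the frequencies at which the delay can produce every phase. Let $c_*\triangleq1/(24\pi^4)$.

**Lemma 2.** Let a controller have shared margins $(\tau,\eta)$. At every $s=j\omega$ with $\omega\ge2\pi/\tau$, the eigenvalues of $S$ have real part above $1/2$, and
$$\rho(L\Lambda)<1\quad\text{for every admissible }\Lambda.\tag{8}$$
With separate margins, also $\rho(LZ)<1$ for every diagonal $Z$ with $\|Z\|\le1$. If $\|BS\|_{\rm F}^2\ge\gamma$ at all these frequencies, then
$$J\ge c_*\gamma\tau^3\big(1+\tau\|A\|/(2\pi)\big)^{-2}.\tag{9}$$

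*Proof.* At such frequencies, (2) holds with $\Delta=zI$ for every $|z|=1$. Thus no eigenvalue of $S$ has real part $1/2$. Since $S(\infty)=I$, continuity puts all of them to the right of this line. In particular, $L=S^{-1}-I$ is finite.

Now $S+(I-S)\Delta=S(I+L\Delta)$, so $\rho(L\Lambda)$ never equals 1. It is continuous and tends to zero, which proves (8). With separate delays the same argument applies to diagonal unitary matrices, and the maximum principle extends it to $Z$.

Lastly, $(j\omega I-A)GS=BS$ gives $\|GS\|_{\rm F}\ge\|BS\|_{\rm F}/(\omega+\|A\|)$. Integrating (3) over $\omega\ge2\pi/\tau$ yields (9). ∎

The next three lemmas concern constant matrices. In the first two, $L$ is complex, $\rho(L)<1$, and $S=(I+L)^{-1}$.

**Lemma 3.** The bound $\|BS\|_{\rm F}\ge c\,\Phi_3$ holds in both of the following cases.

(a) $\rho(LZ)<1$ for all diagonal $Z$ with $\|Z\|\le1$, and $c=1/2$.

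(b) $\rho(L_{\mathcal I})\le\varrho<1$ for all proper nonempty $\mathcal I$, and $c=((1-\varrho)/4)^m$.

*Proof.* We first show that
$$S_{\mathcal I}-Z\ \text{ is invertible for every nonempty }\mathcal I\text{ and diagonal }Z\text{ with }\|Z\|\le c.\tag{10}$$

In case (a), put $\Delta_{ii}=-Z_{ii}/(1-Z_{ii})$ on $\mathcal I$ and $\Delta_{ii}=1$ elsewhere. Then $\|\Delta\|\le1$, so
$$0\ne\det\big(S+(I-S)\Delta\big)=\det(S_{\mathcal I}-Z)/\det(I-Z).$$

In case (b), let $T=I+L$. Jacobi's identity for complementary minors gives
$$\det T\,\det(S_{\mathcal I}-Z)=\sum_{\mathcal J\subseteq\mathcal I}\det T_{\mathcal I^c\cup\mathcal J}\prod_{i\in\mathcal J}(-Z_{ii}).$$
The term with $\mathcal J=\emptyset$ has modulus at least $(1-\varrho)^m$. There are fewer than $2^m$ other terms, each of modulus at most $2^mc$. This proves (10).

Next, order the columns greedily, always choosing one closest to the span of those already chosen. At some step this least distance is at least $\Phi_3$. Let $\mathcal I$ index the columns still available at that step, and let $\Pi$ be the orthogonal projection whose kernel is spanned by the others. Then $\|\Pi b_i\|\ge\Phi_3$ on $\mathcal I$.

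Let $W_i\neq0$ be the columns of $BS$, and suppose that $\|BS\|_{\rm F}<c\,\Phi_3$. Apply the plank theorem on $\mathcal I$ with $t_i$ proportional to $\|W_i\|$. It gives a unit vector $z$ such that $y_i\triangleq z^*\Pi b_i$ satisfies $|y_i|\ge\|W_i\|/c$. For the row vector $y$ we then have
$$|(yS_{\mathcal I})_i|=|z^*\Pi W_i|\le c|y_i|.$$
Hence $y(S_{\mathcal I}-Z)=0$ for some diagonal $Z$ with $\|Z\|\le c$, contrary to (10). ∎

**Lemma 4.** If (8) holds with $\eta>0$, then $\|BS\|\ge\eta\,\Phi_2/(3m^3)$.

*Proof.* The sum $\sum_{|\mathcal I|=l}\det L_{\mathcal I}\prod_{i\in\mathcal I}k_i$ is an elementary symmetric function of the eigenvalues of $L\Lambda$, so its modulus is at most $m^l$. Take $k_i=1+\eta\varsigma_i$ with $\varsigma_i=\pm1$. Multiply by $\prod_{i\in\mathcal I}\varsigma_i$ for one set $\mathcal I$ of size $l$, and average over the signs. This gives $|\det L_{\mathcal I}|\le(m/\eta)^l$. Consequently, for diagonal $Z$ with $\|Z\|\le\eta/(2m^2)$,
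$$|\det(I-ZL)-1|\le\big(1+\tfrac1{2m}\big)^m-1<1.\tag{11}$$

We turn (11) into a diagonal scaling; see [14] for a related use of plank theorems. Let $\lambda$ be the Perron root of $M=[|L_{il}|^2]$, with eigenvector $y\ge0$, and put $Y={\rm diag}(\sqrt{y_i})$. Row $i$ of $LY$ has norm $\sqrt{\lambda y_i}$. If $\lambda>0$, the plank theorem gives a unit vector $z$ such that $\xi=Yz$ satisfies
$$|(L\xi)_i|\ge\sqrt{\lambda y_i/m}\ge\sqrt{\lambda/m}\,|\xi_i|.$$
Thus $\xi\ne0$ and $\xi=ZL\xi$ for a diagonal $Z$ with $\|Z\|\le\sqrt{m/\lambda}$. By (11), $\lambda<\lambda'\triangleq4m^5/\eta^2$, which is also true if $\lambda=0$.

The vector $y'=(\lambda'I-M)^{-1}\mathbf 1$ is positive and satisfies $My'\le\lambda'y'$. For $D={\rm diag}(\sqrt{y_i'})$ we obtain $\|D^{-1}LD\|_{\rm F}^2\le m\lambda'$. Hence $T_0\triangleq D^{-1}(I+L)D$ has norm at most $3m^3/\eta$.

Order the channels so that $D_{11}\ge\dots\ge D_{mm}$. The volume spanned by $l$ columns of a matrix is at most the product of its $l$ largest singular values. Applying this to $BD=(BS)DT_0$ gives
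$$\prod_{i\le l}g_iD_{ii}\le\|BS\|^l\|T_0\|^l\prod_{i\le l}D_{ii}\qquad(l=1,\dots,m).$$
Therefore $\Phi_2\le\|BS\|\,\|T_0\|$. ∎

**Lemma 5.** There exist a positive diagonal $D$ and a real unipotent $N_0$ such that $\|N_0\|_{\rm F}\le2^m$ and $\|BDN_0D^{-1}\|_{\rm F}\le2^{m+1}\Phi_2$.

*Proof.* Use an ordering that attains $\Phi_2$.

*Step 1: the scaling.* We use a fixed-point argument standard in nonlinear Perron–Frobenius theory [15]. For $y$ in the probability simplex, write $D={\rm diag}(y_i)$. Given $t>0$, map $y$ to the vector $(\sigma_i(BD)+t)_i$ divided by its sum. Brouwer's theorem yields a fixed point,
$$\sigma_i(BD)+t=\lambda_ty_i.$$
Here $y$ is positive and nonincreasing, and $\lambda_t$ stays bounded as $t\to0$.

Any limit point satisfies $\sigma_i(BD^\circ)=\lambda^\circ y_i^\circ$, and $y^\circ$ has support $\{1,\dots,l\}$ for some $l\ge1$. The product of the $l$ nonzero singular values of $BD^\circ$ is $\prod_{i\le l}g_iy_i^\circ$. Hence $\lambda^\circ=(g_1\cdots g_l)^{1/l}\le\Phi_2$. Fixing a small $t$, we get
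$$y_1\ge\dots\ge y_m>0,\qquad\sigma_i(BD)\le2\Phi_2y_i.\tag{12}$$

*Step 2: for every orthogonal $V$ there is a lower triangular $Z$ with $VZ$ unipotent and $\|Z\|_{\rm F}\le2^m$.* We induct on the size $m$, taking $Z=V$ for size one.

Write $V=[V_1\ V']$, where $V_1$ is the first column. Let $a=\mathbf e_1\pm V_1$, with the sign chosen so that $a_1\ge1$, and let $a'$ collect the other entries of $a$. Then $\|a\|^2=2a_1$ and $\|a'\|\le1$.

The reflection $I-aa^{\rm T}/a_1$ sends each $\xi\perp V_1$ to $\xi-(\xi_1/a_1)a$, whose first entry is zero. It therefore sends $V'$ to a zero row above an orthogonal matrix $V''$, changing each column by a multiple of $a$. Let $Z'$ be the matrix supplied by induction for $V''$, and use it as the lower right block of $Z$.

The first column of $Z$ is free, so we can arrange
$$VZ=\big[\,(a-V'Z'a')/a_1\quad V'Z'\,\big].$$
This matrix fixes $a$ and acts as $V''Z'$ on $\mathbb R^m/\mathbb Ra$, so it is unipotent. For $m\ge2$,
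$$\|Z\|_{\rm F}^2\le(\sqrt2+2^{m-1})^2+4^{m-1}\le4^m.$$

*Step 3.* Take a singular value decomposition $BD=Q\,{\rm diag}(\sigma_i)V^{\rm T}$ and set $N_0=VZ$. Then $BDN_0D^{-1}=Q\,[\sigma_iZ_{il}/y_l]$. Only entries with $i\ge l$ occur, and for these (12) gives $\sigma_i/y_l\le2\Phi_2$. ∎

These lemmas combine into the main result.

**Theorem 1.** For each $m\ge2$ there are $\eta_m,c_m>0$ such that every plant (1) with $m$ inputs satisfies the following bounds.

(i) If $\eta=0$, then $\ \tfrac14c_*m\,\Phi_1^2\le[J_{\rm sh}]\le4m\,\Phi_1^2$.

(ii) If $0<\eta\le\eta_m$, then $\ \dfrac{c_*\eta^2}{9m^6}\Phi_2^2\le[J_{\rm sh}]\le4^{m+2}\Phi_2^2$.

(iii) If $0.85\le\eta<1$, then $\ c_m\Phi_3^2\le[J_{\rm sh}]\le4m\,\Phi_3^2$.

(iv) If $0\le\eta<1$, then $\ \tfrac14c_*\Phi_3^2\le[J_{\rm sep}]\le4m\,\Phi_3^2$.

The upper bounds are obtained by augmenting any given nominal control as in (5).

*Proof.* Each lower bound follows from (9) once $\|BS\|_{\rm F}$ is bounded below. Each upper bound follows from Lemma 1 with $\varphi_0$ and $F=N^{-1}-I$ for a unipotent $N$, which gives the value $4\|BN\|_{\rm F}^2$.

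(i) Lemma 2 gives $|\det S|\ge2^{-m}$. The arithmetic–geometric mean inequality for the squared singular values of $BS$ yields $\|BS\|_{\rm F}^2\ge m\Phi_1^2/4$.

Conversely, take the geometric mean decomposition and $N=\Phi_1VU^{-1}V^{\rm T}$. Then $\|BN\|_{\rm F}^2=m\Phi_1^2$. Since $F$ is nilpotent and $H$ is a multiple of $I$, the determinant in (6) equals 1.

(ii) Lemma 4 gives the lower bound. For the upper bound, take $N=DN_0D^{-1}$ from Lemma 5. The matrix $F_0=N_0^{-1}-I$ is nilpotent, and its norm is bounded in terms of $m$ alone. Since $D$ commutes with $H$, (7) gives
$$\det(I+zFH)=\det(I+zhF_0+zF_0E).$$
The inverse $(I+zhF_0)^{-1}=\sum_{l<m}(-zhF_0)^l$ is also bounded in terms of $m$. The determinant is therefore nonzero for all $\eta$ up to some $\eta_m>0$.

(iv) Lemma 3(a) gives the lower bound. For any ordering, Gram–Schmidt orthogonalization provides a unit upper triangular $N$ such that $BN$ has orthogonal columns of lengths $g_l$. Then $F\Delta\Gamma^{-1}$ is strictly triangular, so (6) holds for separate delays. Hence
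$$[J_{\rm sh}],\ [J_{\rm sep}]\le4\sum_lg_l^2\qquad(0\le\eta<1).\tag{13}$$

(iii) The upper bound follows from (13). For the lower bound, fix $\mathcal I$, and let $\Lambda(\zeta)$ have diagonal entries $1+\eta$ on $\mathcal I$ and $\zeta$ elsewhere. The polynomial ${\rm tr}\big((L\Lambda(\zeta))^l\big)$ has degree at most $l$. By (8), its modulus is at most $m$ on $[1-\eta,1+\eta]$. Bernstein's inequality at $\zeta=0$ gives
$$(1+\eta)^l\,\big|{\rm tr}\big((L_{\mathcal I})^l\big)\big|\le m\Big(\frac{1+\sqrt{1-\eta^2}}{\eta}\Big)^l.$$
Since $\rho(X)=\limsup_l|{\rm tr}\,X^l|^{1/l}$ for every square matrix $X$,
$$\rho(L_{\mathcal I})\le\frac{1+\sqrt{1-\eta^2}}{\eta(1+\eta)}\le0.98\qquad(\eta\ge0.85).$$
Lemma 3(b) now applies. ∎

The law (4) cannot follow these bounds. The obstruction is its positive real structure, which no choice of parameters removes.

**Theorem 2.** Fix the nominal control. Let $\tau$ be small enough that $\|S_{\rm n}(j\omega)-I\|\le1/(8m)$ for $\omega\ge2\pi/\tau$. Every tuning of (4), including the choice of $R$, that has shared margins $(\tau,0)$ satisfies
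$$J\ge\frac{c_*\,\tau^3\,\|B\|_{\rm F}^2}{64m^2\big(1+\tau\|A\|/(2\pi)\big)^2}.$$

*Proof.* Break the loop at the plant input. Then $e=(sI-A_{\rm n})^{-1}Bw$, $u_{\rm f}-\hat d=-L_{\rm f}w$, and $(I+L)S_{\rm n}=I+L_{\rm f}$, where
$$(s+\mu_1)L_{\rm f}=\alpha\,\frac{s+\mu_1+\alpha\beta_2/\beta_3}{s+\alpha\epsilon_1\frac{s+\mu_2}{s+\epsilon_2+\mu_2}}\,I+\frac{\beta_1}{\beta_3}B^{\rm T}P(sI-A_{\rm n})^{-1}B.$$

Let $s=j\omega$ with $\omega\ge2\pi/\tau$, and write ${\rm Re}\,X=(X+X^*)/2$. The numerator and denominator of the scalar fraction both lie in the closed first quadrant, so the fraction has nonnegative real part. The last term has positive semidefinite Hermitian part by the Lyapunov equation. Thus
$$Y\triangleq\frac{s+\mu_1}{|s+\mu_1|}(I+L)\quad\text{satisfies}\quad{\rm Re}(YS_{\rm n})\ge0.$$
It follows that ${\rm Re}\,Y\ge-\frac{\|Y\|}{8m}I$.

By Lemma 2, $\rho(Y)\le2$. The eigenvalues of ${\rm Re}\,Y$ therefore sum to at most $2m$, and their moduli sum to at most $2m+\|Y\|/4$. The identity $\|Y\|_{\rm F}^2=2\|{\rm Re}\,Y\|_{\rm F}^2-{\rm Re\,tr}\,Y^2$ now gives
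$$\|Y\|\le\sqrt2\,(2m+\|Y\|/4)+2\sqrt m.$$
Hence $\|I+L\|=\|Y\|\le8m$, and so $\|BS\|_{\rm F}\ge\|B\|_{\rm F}/(8m)$. The claim follows from (9). ∎

For two inputs we can locate the change between (ii) and (iii) exactly. Order the columns so that $\|b_1\|\le\|b_2\|$. Then $\Phi_2^2=\max\{g_1^2,g_1g_2\}$ and $\Phi_3=\max\{g_1,g_2\}$.

**Theorem 3.** Let $m=2$ and $\eta_*\triangleq(\sqrt5-1)/2$.

(i) For each $\bar\eta<\eta_*$ there are $c,C>0$, depending only on $\bar\eta$, such that for $0\le\eta\le\bar\eta$,
$$c\,(g_1g_2+\eta^2g_1^2)\le[J_{\rm sh}]\le C\,(g_1g_2+\eta^2g_1^2).$$

(ii) For each $\eta\in(\eta_*,1)$ there is $c>0$, depending only on $\eta$, such that
$$c\,(g_1^2+g_2^2)\le[J_{\rm sh}]\le4(g_1^2+g_2^2).$$

*Proof. Lower bounds.* Let $\eta>0$ and $k_\pm=1\pm\eta$. A $2\times2$ matrix with spectral radius below 1 satisfies $|{\rm tr}|\le1+|\det|$. Also, (8) gives $|\det L|\le k_+^{-2}$. Therefore
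$$|k_\pm L_{11}+k_\mp L_{22}|\le1+k_-/k_+=2/(1+\eta).$$
Eliminating either diagonal entry yields
$$|L_{ii}|\le\frac1{\eta(1+\eta)}.\tag{14}$$
For $\eta>\eta_*$ the right side is below 1, so Lemma 3(b) and (13) prove (ii).

For any $\eta>0$, the matrix $T=I+L$ has $|T_{ii}|\le2/\eta$ and $|\det T|\le4$. Thus $|T_{12}T_{21}|\le8/\eta^2$, and some column of $T$ has squared norm at most $12/\eta^2$. From $B=(BS)T$ we get $\|BS\|^2\ge\eta^2g_1^2/12$. The proof of Theorem 1(i) also gives $\|BS\|_{\rm F}^2\ge g_1g_2/2$ for all $\eta\geq0$. Together these prove the lower bound in (i).

*A family of cross-feeds.* Let $N_1$ be the unit upper triangular Gram–Schmidt matrix. For $t>0$, $0\le\delta<1$, and a rotation $O$, set
$$N=(1+\delta)^{-1/2}N_1\,{\rm diag}(1/t,t)\,O.$$
The choices $O=\pm I$ give the traces $\pm(t+1/t)/\sqrt{1+\delta}$. By continuity, some rotation gives ${\rm tr}\,N=2/(1+\delta)$.

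For this rotation, $F=N^{-1}-I$ has trace 0 and determinant $\delta$, so $\rho(F)<1$. Its diagonal is $(-f,f)$ with $f=1-(1+\delta)N_{22}$, so $|f-1|\le2t$. Moreover,
$$\|BN\|_{\rm F}^2\le g_1^2/t^2+g_2^2t^2,\qquad\det(I+zFH)=1+zf(h_2-h_1)+z^2\delta h_1h_2.\tag{15}$$

*Upper bound for $\eta\le\eta_0\triangleq1/(8c_0)$.* Take $\varphi_0$, $\delta=0$, and $t=\min\{\sqrt{g_1/g_2},\eta_0/\eta\}$. By (7),
$$|f(h_2-h_1)|\le(1+2t)\,2c_0\eta\le3/4.$$
Lemma 1 then gives $[J_{\rm sh}]\le4(2g_1g_2+\eta^2g_1^2/\eta_0^2)$.

*Upper bound for $\eta_0<\eta\le\bar\eta$.* Now put $k_\pm=1\pm\bar\eta$. Because $\bar\eta(1+\bar\eta)<1$, we can choose $\delta<k_+^{-2}$ with $k_+-k_-<1+\delta k_+k_-$. The inequalities
$$\delta k_1k_2<1,\qquad\pm(k_2-k_1)<1+\delta k_1k_2$$
hold at the corners of $[k_-,k_+]^2$. They are affine in each gain, so they hold throughout. By the Jury test, $1+z(k_2-k_1)+z^2\delta k_1k_2\ne0$ for $|z|\le1$. Compactness gives $t_0>0$, depending only on $\bar\eta$, with the following property: the determinant in (15) is nonzero whenever $t\le t_0$ and both $h_i$ lie within $t_0$ of $[k_-,k_+]$.

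To keep the $h_i$ there, choose
$$\varphi(p)=\frac1\ell\sum_{l=1}^\ell\Big(\frac p{p+a^l}\Big)^2,\qquad0<a<1.$$
For ${\rm Re}\,p\ge0$, each summand has modulus at most 1. The $l$th lies within $2\sqrt a$ of 0 if $|p|\le a^{l+1/2}$, and within $2\sqrt a$ of 1 if $|p|\ge a^{l-1/2}$. At most one summand falls in neither case, so $\varphi(p)$ lies within $1/\ell+2\sqrt a$ of $[0,1]$.

Considering $|p|\ge\sqrt a$ and $|p|<\sqrt a$ separately also gives $|(1-\varphi)(e^{-p\theta}-1)|\le4\sqrt a$. Hence $\Gamma_{ii}$ lies within $O(1/\ell+\sqrt a)$ of the segment between 1 and $k_i$. For large $\ell$ and small $a$, depending only on $\bar\eta$, the matrix $\Gamma$ is invertible and $h_i=k_i/\Gamma_{ii}$ lies within $t_0$ of $[k_-,k_+]$.

If $\sqrt{g_1/g_2}\le t_0$, take this value as $t$. Lemma 1 gives $[J_{\rm sh}]\le2c_\varphi g_1g_2$. Otherwise, (13) gives $[J_{\rm sh}]\le4(\eta^2g_1^2/\eta_0^2+g_1g_2/t_0^2)$. ∎

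**Remark 3.** As in [1], the cost is nominal and does not penalize sensor noise or control effort. The improvement requires large loop gains. If $\|I+L(j\omega)\|\le M$ for $\omega\ge2\pi/\tau$, then (9) holds with $\gamma=\|B\|_{\rm F}^2/M^2$.

## IV. Illustrative Examples

The first example separates all the laws. Take any $A\in\mathbb R^{3\times3}$ and
$$B=\begin{bmatrix}1&\kappa^3&0\\0&\kappa^2&\kappa^2\\0&0&\kappa^{-2}\end{bmatrix},\qquad\kappa\ge1.$$
The given ordering has lengths $(1,\kappa^2,\kappa^{-2})$. Any ordering that starts with $b_1$ has $g_2\ge\kappa^2$, and any other has $g_1\ge\kappa^2$. Thus $\Phi_1=1$, $\Phi_2=\kappa$, and $\Phi_3=\kappa^2$.

The optimal coefficient of $\tau^3$ therefore has order $1$ for a shared delay, $\kappa^2$ once a fixed small gain tolerance is added, and $\kappa^4$ for separate delays. For the law (4) with a fixed nominal control, it is at least of order $\kappa^6$. The loss is unbounded even against controllers that must tolerate separate delays and gains.

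The second example uses two uncoupled copies of the double integrator in [1], with step sizes $a\le1$ and $1$. After rescaling, $B^{\rm T}B={\rm diag}(a^2,1)$. The cross-feed
$$F=\begin{bmatrix}-1&a^{-1/2}\\-a^{1/2}&1\end{bmatrix}$$
is nilpotent, and $\|B(I+F)^{-1}\|_{\rm F}^2=2a+4a^2$. For a shared delay with $\eta=0$, the coefficient in Lemma 1 falls from $4+4a^2$ without cross-feed to $8a+16a^2$. At $a=0.01$ this is a factor of about 49.

Here both actuators receive multiples of one signal, and $F$ subtracts their measured responses. The shared delay cancels in this difference, so the weakly disturbed channel serves as a replica of the other actuator. By Theorem 3, the optimal coefficient remains of order $a$ for every gain tolerance below $\eta_*\approx61.8\%$, and it is of order 1 for every tolerance above $\eta_*$. The cost is monotone in $a$. So if the first channel is undisturbed and $\eta<\eta_*$, the least cost is $o(\tau^3)$.

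## V. Conclusion

For small delay margins, the best nominal step rejection available to linear time-invariant control is governed by the Gram–Schmidt lengths of the input matrix. Which function of these lengths applies depends on whether the delay is shared and on the gain tolerance. With a fixed nominal control, the filtered symbiotic law can miss the optimum by an arbitrarily large factor however it is tuned, while a filtered cross-feed attains the optimal order in every regime treated here.

The constants in our bounds are not sharp. The case $\eta=\eta_*$ for two inputs and the range $\eta_m<\eta<0.85$ for three or more inputs remain open.
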